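\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}

\newcommand{\X}{\mathbf{X}}
\newcommand{\XF}{\mathbf{XF}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\CLRV}{\ensuremath{\mathrm{CLRV}^{\mathrm{XF}}(\mathcal{D})}}
\newcommand{\CLTLXF}{\ensuremath{\mathrm{CLTL}^{\mathrm{XF}}}}
\newcommand{\symb}{\models_{\mathit{symb}}}

\title{LTL with Local and Remote Data Constraints:\\
A Short Proof of Decidability over Dense, Open Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic \CLRV{} extends linear temporal logic with two kinds of data
variables, which are never compared with each other. Local variables admit
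order and equality tests at a fixed distance. Remote variables admit equality
tests at a fixed distance and tests for repetition in the future. Bhaskar
showed that satisfiability is decidable when the domain is a dense linear
order without endpoints, using earlier results that rest on reachability in
Petri nets. We give a short, direct proof of this theorem. The only results
it assumes are B\"uchi's theorem and Dickson's lemma.
\end{abstract}

\section{Introduction}

Linear temporal logic (LTL) can describe data from an infinite domain once its
propositions are replaced by comparisons between variables. In constraint LTL
\cite{DD07} these comparisons are local: $z<\X z'$ compares a current value
with a value one step later. The logic of repeating values \CLTLXF{}
\cite{DDG12} has no order, but it has the remote constraint $x\approx\XF x'$,
which says that $x'$ will take the current value of $x$ at some later time.
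Bhaskar \cite{B22} combined the two logics, over disjoint sets of variables,
into the logic \CLRV. His main theorem \cite[Theorem 3.2.8]{B22} is that its
satisfiability problem is decidable over dense, open domains.

The proof in \cite{B22} imports its two hard steps from \cite{DDG12}. One is
the construction of a counter automaton that recognizes the realizable
symbolic models. The other is the emptiness test for such automata, which goes
through fairness, and hence reachability, in Petri nets. Other proofs are known
for the part of the logic without order. Kara, Schwentick and Zeume
\cite{KSZ10} translate it into data automata, whose emptiness test again uses
reachability. Demri, Figueira and Praveen \cite{DFP16} pass through gainy
counter systems and need only coverability. So do Decker, Habermehl, Leucker
and Thoma \cite{DHLT14}, who translate a richer logic into a suffix-closed data
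automaton together with a register automaton, eliminate the registers, and
decide emptiness of the result. These last two papers also obtain
\textsc{2ExpSpace} bounds, whereas we are concerned only with decidability.

In this paper, we shall prove Bhaskar's theorem without using any result about
data logics, data automata or Petri nets. We describe the remote data by
joining each occurrence of a value to its next occurrence, and we then forget
the long links. A single lemma (Lemma~\ref{lem:real}) says when long links can
be put back: each repetition that is demanded must be possible on its own, and
a greedy matching of finitely many loose ends must succeed. Everything except
the success of this matching can be written directly in monadic second-order
logic, so no automaton has to be built by hand. The matching is then handled
by Dickson's lemma.

Several ingredients come from earlier work. Symbolic models, and the choice of
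ordered values one at a time, are as in \cite{DD07}. Counters indexed by sets
of obligations are from \cite{DDG12}. The observation that recurring
obligations need not be counted is used in \cite{DDG12,DFP16,DHLT14}; the
closest relatives of Lemma~\ref{lem:real} are the realizability criterion of
\cite{DDG12} and \cite[Lemma 1]{DHLT14}. We flatten valuations into one
sequence as in \cite{KSZ10}. The next-occurrence relation is standard for data
words \cite{BDMSS11}, and monadic logic is used to describe realizability of
order constraints in \cite{DD07,CKL13}. Our contribution is the criterion in
terms of short and long links, and its direct proof. It treats nearby
equalities and remote repetitions together, which removes the need for the
intermediate automaton models.

\medskip
\noindent\textbf{Outline}: Section~\ref{sec:prelim} states the two classical
results and derives a standard consequence. Section~\ref{sec:main} defines the
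logic and proves decidability over dense, open domains. The Conclusion records
where the hypotheses are used.

\section{Preliminaries}\label{sec:prelim}

We write $\N=\{0,1,\dots\}$. Vectors are compared componentwise. Monadic
second-order logic (MSO) on infinite words has the order on positions, a
predicate for each letter, and quantifiers over positions and over sets of
positions.

\begin{theorem}[B\"uchi \cite{B62}]\label{thm:buchi}
From an MSO sentence over a finite alphabet, one can compute a B\"uchi
automaton accepting exactly the infinite words that satisfy it. Emptiness of
B\"uchi automata is decidable.
\end{theorem}

\begin{lemma}[Dickson \cite{D13}]\label{lem:dickson}
If $I$ is finite, every infinite sequence $c_0,c_1,\dots$ in $\N^I$ has indices
$i<j$ with $c_i\le c_j$.
\end{lemma}

For $c\in\N^I$ and $v\in\mathbb{Z}^I$, let $c\oplus v=\max(0,c+v)$, taken
componentwise. We say that a word $w_0w_1\dots$ of vectors \emph{drains} if
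the sequence given by $c_0=0$ and $c_{n+1}=c_n\oplus w_n$ is zero from some
point on. The next proof is the usual saturation argument for monotone systems
(see \cite{ACJT96}).

\begin{lemma}\label{lem:drain}
Given a finite set $I$ and a B\"uchi automaton over $\{-1,0,1\}^I$, one can
decide whether the automaton accepts a word that drains.
\end{lemma}

\begin{proof}
Call a state \emph{good} if some word whose letters are all $\le0$ is accepted
from it. This can be checked by an emptiness test. A configuration is a pair
$(r,c)$ of a state and a vector in $\N^I$, and a transition
$r\xrightarrow{v}r'$ takes it to $(r',c\oplus v)$. Since $0\oplus v=0$ iff
$v\le0$, we must decide whether some $(r,0)$ with $r$ good is reachable from
$(r_0,0)$, where $r_0$ is the initial state.

Say that $(r,c')$ is \emph{above} $(r,c)$ if $c'\ge c$. Start a list with
$(r_0,0)$. As long as some listed configuration has a successor that is not
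above any listed configuration, append that successor. There are finitely many
states, so this stops by Lemma~\ref{lem:dickson}. Every listed configuration
is reachable. Since $c\oplus v$ is monotone in $c$, induction on the length of
a run shows that every reachable configuration is above a listed one. Hence
$(r,0)$ is reachable iff it is listed.
\end{proof}

\section{Decidability of \texorpdfstring{\CLRV}{CLRV}}\label{sec:main}

\subsection{Introduction}

Let $\mathcal{D}=(D,<,\approx)$ be an infinite set with a strict total order
and equality. Throughout, we assume that $\mathcal{D}$ is \emph{dense} (between
any two elements lies a third) and \emph{open} (no element is least or
greatest). Each variable is either local or remote. With $z,z'$ local, $x,x'$
remote and $j\in\N$, the formulae of \CLRV{} are
\begin{align*}
\phi::={}& z\approx\X^jz' \mid z<\X^jz' \mid x\approx\X^jx' \mid x\approx\XF x'\\
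&\mid \phi\wedge\phi \mid \neg\phi \mid \X\phi \mid \phi\,\mathbf{U}\,\phi
 \mid \X^{-1}\phi \mid \phi\,\mathbf{S}\,\phi .
\end{align*}
A model $\sigma$ gives every variable $y$ a value $\sigma(i)(y)\in D$ at every
position $i\in\N$. At position $i$, the term $y$ denotes $\sigma(i)(y)$ and
$\X^jy$ denotes $\sigma(i+j)(y)$. The formula $x\approx\XF x'$ holds at $i$
iff $\sigma(i)(x)=\sigma(i')(x')$ for some $i'>i$. The connectives and the
operators next, until, previous and since have their usual meaning, and
$\sigma\models\phi$ means that $\phi$ holds at position $0$.

\begin{problem}[Satisfiability]
Given a \CLRV{} formula $\phi$, decide whether $\sigma\models\phi$ for some
model $\sigma$.
\end{problem}

Let us fix $\phi$ and set up some notation.

\paragraph{Cells.}
After adding unused variables, we may assume that the local variables are
$z_0,\dots,z_{k-1}$ and the remote ones are $x_0,\dots,x_{k-1}$, with $k\ge1$.
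Let $l\in\N$ bound the exponents $j$ in the atomic formulae of $\phi$, and put
$K=k(l+1)$. We regard a model as a pair of sequences $a,d:\N\to D$, where
\[
a(ki+p)=\sigma(i)(z_p),\qquad d(ki+p)=\sigma(i)(x_p)\qquad(0\le p<k).
\]
We call the indices of these sequences \emph{cells}, and write
$\var(n)=n\bmod k$.

\paragraph{Links.}
A \emph{link} is a pair of cells $(n,m)$ with $n<m$; its source is $n$ and its
target is $m$. It is \emph{short} if $m\le n+K$, and \emph{long} otherwise. A
\emph{linking} is a set of links no two of which have the same source or the
same target. It partitions $\N$ into increasing paths, possibly of one cell,
which we call its \emph{chains}. Let $f_d$ be the linking that joins each cell
to the next cell with the same $d$-value, if there is one. Every linking equals
$f_d$ for some $d$: as $D$ is infinite, we can give each chain its own value.

\paragraph{Symbolic models.}
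A \emph{symbolic model} is a triple $\rho=(\preceq,s,O)$ in which
\begin{itemize}
\item $\preceq$ relates only cells at distance at most $K$, and is a total
preorder on any $K+1$ consecutive cells;
\item $s$ is a linking that consists of short links;
\item $O$ gives each cell $n$ a set $O(n)\subseteq\{0,\dots,k-1\}$ of
\emph{obligations}, and each $(n,m)\in s$ satisfies
\begin{equation}\label{eq:link}
O(n)=\{\var(m)\}\cup O(m).
\end{equation}
\end{itemize}
Every model $(a,d)$ \emph{realizes} one symbolic model, defined as follows. For
$|n-m|\le K$, put $n\preceq m$ iff $a(n)\le a(m)$. Let $s$ be the set of short
links of $f_d$, and let
\[
O(n)=\{\var(m) : m>n,\ d(m)=d(n)\}.
\]
In this case \eqref{eq:link} holds for all links of $f_d$, including the long
ones.

We define $\rho\symb\phi$ like $\sigma\models\phi$, except for the atomic
formulae. At position $i$, writing $n=ki+p$ and $m=k(i+j)+q$, we declare that
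\begin{itemize}
\item $z_p\approx\X^jz_q$ holds iff $n\preceq m$ and $m\preceq n$;
\item $z_p<\X^jz_q$ holds iff $m\not\preceq n$;
\item $x_p\approx\X^jx_q$ holds iff $n$ and $m$ are on the same chain of $s$;
\item $x_p\approx\XF x_q$ holds iff $q\in O(n')$, where $n'$ is the last cell
smaller than $k(i+1)$ on the chain of $s$ through $n$.
\end{itemize}

\begin{lemma}\label{lem:symb}
If $\sigma$ realizes $\rho$, then $\sigma\models\phi$ iff $\rho\symb\phi$.
\end{lemma}

\begin{proof}
It suffices to check the atomic formulae. We have $|n-m|\le K$, which settles
the first two clauses. Two cells at distance at most $K$ have the same
$d$-value iff they are on the same chain of $s$, since any links between them
are short. This settles the third clause. It also shows that $n'$ is the last
cell of position $i$ with value $d(n)$. So $q\in O(n')$ iff $x_q$ takes this
value at a later position.
\end{proof}

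\subsection{Realizable symbolic models}

Let $\rho=(\preceq,s,O)$ be a symbolic model. Let $I$ be the set of non-empty
subsets of $\{0,\dots,k-1\}$. For $T\in I$, a cell $n$ is
\begin{itemize}
\item a \emph{$T$-exit} if it is not a source in $s$, and $O(n)=T$;
\item a \emph{$T$-entry} if it is not a target in $s$, and
$\{\var(n)\}\cup O(n)=T$.
\end{itemize}
A link is \emph{admissible} if it belongs to $s$, or if it is a long link from
a $T$-exit to a $T$-entry for some $T$. Thus every admissible link satisfies
\eqref{eq:link}.

To realize $\rho$, we have to find a separate entry for each exit. Call $T$
\emph{rare} if there are only finitely many $T$-exits. It turns out that we
need to count only for these $T$. The \emph{balance word} $w_0w_1\dots$ of
$\rho$, over the alphabet $\{-1,0,1\}^I$, is given by
\[
w_n(T)=\begin{cases}
[\,n\text{ is a $T$-exit}\,]-[\,n+K+1\text{ is a $T$-entry}\,]
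  &\text{if $T$ is rare,}\\
0&\text{otherwise,}
\end{cases}
\]
where $[\cdot]$ is $1$ for a true statement and $0$ for a false one.

\begin{lemma}\label{lem:real}
A symbolic model is realized by some model iff the following hold:
\begin{enumerate}[(C1)]
\item For every cell $n$ and every $q\in O(n)$, some non-empty path of
admissible links leads from $n$ to a cell $m$ with $\var(m)=q$.
\item The balance word drains.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c_0=0$ and $c_{n+1}=c_n\oplus w_n$.

\medskip\noindent($\Rightarrow$)
Suppose that $(a,d)$ realizes $\rho$. All links of $f_d$ are admissible, which
gives (C1). Also, each $T$-exit is the source of a long link of $f_d$, which
ends in a $T$-entry. For rare $T$, let $b_n$ count those links $(e,m)$ of $f_d$
for which $e$ is a $T$-exit, $e<n$ and $m>n+K$. In passing from $n$ to $n+1$,
we gain one link if $n$ is a $T$-exit. We then lose at most one, and only if
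$n+K+1$ is a $T$-entry. Hence $b_{n+1}\ge\max(0,b_n+w_n(T))$, and
$c_n(T)\le b_n$ by induction. As $T$ is rare, $b_n=0$ for all large $n$. The
other components of $c_n$ are always zero, so (C2) holds.

\medskip\noindent($\Leftarrow$)
We construct $a$ in Step 1, and $d$ in Steps 2 and 3.

\smallskip\noindent\emph{Step 1: the local values.}
We choose $a(0),a(1),\dots$ in turn, so that they induce $\preceq$. The value
$a(n)$ is constrained only by the cells $m$ with $n-K\le m<n$, and $\preceq$
is a total preorder on these cells together with $n$. If one of them is
equivalent to $n$, we copy its value. Otherwise, the values of those that lie
$\preceq$-below $n$ are smaller than the values of those that lie
$\preceq$-above $n$. Since $\mathcal{D}$ is dense and open, we can choose
$a(n)$ strictly between these two finite, possibly empty, sets of values.

\smallskip\noindent\emph{Step 2: the rare exits.}
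For each rare $T$, we keep a pool of waiting $T$-exits, initially empty. In
round $n=0,1,\dots$, we first put $n$ in the pool if it is a $T$-exit. Then,
if $n+K+1$ is a $T$-entry and the pool is non-empty, we take one cell out of
the pool and link it to $n+K+1$. The size of the pool before round $n$ is
$c_n(T)$, so by (C2) every $T$-exit gets a link. Adding all these links to $s$,
we obtain a linking of admissible links, of which only finitely many are long.

\smallskip\noindent\emph{Step 3: the obligations.}
Enumerate the pairs $(n,q)$ with $q\in O(n)$. Say that $(n,q)$ is \emph{met}
if the chain through $n$ contains a cell $m>n$ with $\var(m)=q$. We meet the
pairs one after another, each time adding finitely many admissible long links
to the current linking $f$.

Suppose that $(n,q)$ is not yet met. By \eqref{eq:link}, we have $q\in O(m)$
for every $m\ge n$ on the chain through $n$. Let $N$ exceed $n$ and all
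endpoints of the long links of $f$. We claim that the chain is finite. If not,
take a cell $m>N$ on it. From $m$ onwards the chain uses only links of $s$,
and the source of such a link has no other outgoing admissible link. So the
path that (C1) provides for $(m,q)$ runs along the chain, and $(n,q)$ is met,
a contradiction.

The chain therefore has a last cell $e$, which is a $T$-exit with $q\in T$. By
Step 2, $T$ is not rare, so there is a $T$-exit $e'>\max(e,N)$. By (C1), there
is a path of admissible links $e'\to m_1\to\dots\to m_t$ with $t\ge1$ and
$\var(m_t)=q$. Its first link is long and $m_1$ is a $T$-entry. Hence
\[
e\to m_1\to\dots\to m_t
\]
is also a path of admissible links. Its short links are already in $f$, and we
add its long links to $f$. The result is a linking. Indeed, the new links go
from exits to entries, so they do not conflict with $s$. Nor do they conflict
with the old long links, because $e$ was not a source in $f$ and all the $m_h$
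exceed $N$. Now $(n,q)$ is met.

\smallskip
The union of this increasing sequence of linkings is a linking, so it equals
$f_d$ for some $d$. Its short links are exactly those of $s$. The set
$\{\var(m):m>n,\ d(m)=d(n)\}$ is contained in $O(n)$ by \eqref{eq:link}, and it
contains $O(n)$ because all pairs are met. So $(a,d)$ realizes $\rho$.
\end{proof}

\subsection{The decision procedure}

\begin{lemma}\label{lem:mso}
From $\phi$, one can compute a B\"uchi automaton $\mathcal{A}_\phi$ that
accepts exactly the balance words of the symbolic models $\rho$ that satisfy
\textnormal{(C1)} and $\rho\symb\phi$.
\end{lemma}

\begin{proof}
A symbolic model is coded by finitely many subsets of $\N$, namely
\[
\{n:n\preceq n+t\},\quad \{n:n+t\preceq n\},\quad \{n:(n,n+t)\in s\},\quad
\{n:q\in O(n)\}
\]
for $0\le t\le K$ and $0\le q<k$. For fixed $t$ and $q$, MSO can express
$m=n+t$ and $\var(n)=q$. It can say that a definable set is finite, that is,
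bounded. It can also say that a non-empty path of a definable relation $E$
leads from $n$ to $m$: every set that contains the $E$-successors of $n$ and is
closed under $E$ contains $m$.

Consequently the definitions of symbolic model, chain of $s$, exit, entry,
admissible link, rare set and balance word, as well as (C1), are MSO formulae
in the coding sets. So is $\rho\symb\phi$: we represent position $i$ by the
cell $ki$, and the semantics of the temporal operators is first-order. We take
the conjunction stating that the sets code a symbolic model $\rho$, that (C1)
and $\rho\symb\phi$ hold, and that the input is the balance word of $\rho$. We
then quantify the sets existentially and apply Theorem~\ref{thm:buchi}.
\end{proof}

We can now deduce Bhaskar's theorem.

\begin{theorem}
For every dense and open constraint system $\mathcal{D}=(D,<,\approx)$,
satisfiability of \CLRV{} formulae is decidable.
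\end{theorem}

\begin{proof}
By Lemma~\ref{lem:symb}, $\phi$ is satisfiable iff $\rho\symb\phi$ for some
$\rho$ that is realized by a model. By Lemmas~\ref{lem:real}
and~\ref{lem:mso}, this holds iff $\mathcal{A}_\phi$ accepts a word that
drains. This is decidable by Lemma~\ref{lem:drain}.
\end{proof}

The procedure is the same for all dense, open domains, among them
$\mathbb{Q}$ and $\mathbb{R}$. For formulae without local variables, we recover
the decidability of \CLTLXF{} over infinite sequences \cite{DDG12}.

\section*{Conclusion}

We have derived the decidability of \CLRV{} over dense, open domains from
B\"uchi's theorem and Dickson's lemma. Density and openness are used only in
Step 1 of Lemma~\ref{lem:real}. The separation of local from remote variables
is what lets us build $a$ and $d$ independently. The absence of past remote
constraints lets us leave entries unlinked, so the counters can be truncated
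at zero, and this gives the monotonicity needed in Lemma~\ref{lem:drain}. We
have not treated complexity, or the undecidability results of \cite{B22} for
stronger logics.

\begin{thebibliography}{11}

\bibitem{ACJT96}
P.~A. Abdulla, K.~\v{C}er\={a}ns, B.~Jonsson and Y.-K. Tsay.
\textit{General decidability theorems for infinite-state systems}.
LICS 1996, 313--321.

\bibitem{B22}
A.~Bhaskar.
\textit{LTL with Local and Remote Data Constraints}.
M.Sc.\ thesis, Chennai Mathematical Institute, 2020. arXiv:2206.01692.

\bibitem{BDMSS11}
M.~Boja\'nczyk, C.~David, A.~Muscholl, T.~Schwentick and L.~Segoufin.
\textit{Two-variable logic on data words}.
ACM Transactions on Computational Logic 12(4), 2011.

\bibitem{B62}
J.~R. B\"uchi.
\textit{On a decision method in restricted second order arithmetic}.
Logic, Methodology and Philosophy of Science, Stanford University Press, 1962,
1--11.

\bibitem{CKL13}
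C.~Carapelle, A.~Kartzow and M.~Lohrey.
\textit{Satisfiability of CTL* with constraints}.
CONCUR 2013. arXiv:1306.0814.

\bibitem{DHLT14}
N.~Decker, P.~Habermehl, M.~Leucker and D.~Thoma.
\textit{Ordered navigation on multi-attributed data words}.
CONCUR 2014. arXiv:1404.6064.

\bibitem{DD07}
S.~Demri and D.~D'Souza.
\textit{An automata-theoretic approach to constraint LTL}.
Information and Computation 205 (2007), 380--415.

\bibitem{DDG12}
S.~Demri, D.~D'Souza and R.~Gascon.
\textit{Temporal logics of repeating values}.
Journal of Logic and Computation 22(5) (2012), 1059--1096.

\bibitem{DFP16}
S.~Demri, D.~Figueira and M.~Praveen.
\textit{Reasoning about data repetitions with counter systems}.
Logical Methods in Computer Science 12(3:1), 2016. arXiv:1604.02887.

\bibitem{D13}
L.~E. Dickson.
\textit{Finiteness of the odd perfect and primitive abundant numbers with $n$
distinct prime factors}.
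American Journal of Mathematics 35 (1913), 413--422.

\bibitem{KSZ10}
A.~Kara, T.~Schwentick and T.~Zeume.
\textit{Temporal logics on words with multiple data values}.
FSTTCS 2010. arXiv:1010.1139.

\end{thebibliography}
\end{document}
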